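\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Identifying the Search Method When Match Values Are Unobserved:\\ A Symmetry Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing results on whether consumers search sequentially or simultaneously rely on seeing what each search revealed. This paper shows that the search method is nonparametrically identified when consumers search for match values that the researcher never sees. The data are three indicators per consumer: whether she searches a given product, buys it, and searches any rival. The product's price and a continuous search cost variable must vary exogenously, over a range that can be arbitrarily small. I assume that match values are independent given the consumer's type and that the cost variable has the same dollar effect on everyone. The distributions of tastes, match values and baseline costs are unknown. One symmetry between price and cost effects identifies the dollar effect of the cost variable under either method. A second holds under sequential search. When tastes have full support and searches can disappoint, it fails in a known direction if any positive share of consumers searches simultaneously. Under smoothness conditions this gives a test based on a root-$n$ statistic. Examples with bounded tastes show that the methods can become indistinguishable without price variation, cost variation, purchase data or the common dollar effect. With unbounded variation in all prices and costs, the welfare loss relative to Weitzman's rule is identified for a broad class of search methods.
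\end{abstract}

\section{Introduction}

A traveler who compares hotels may open one page, read it, and then decide whether to open another. She may instead draw up a shortlist and read every page on it. The first method is the sequential search of Weitzman (1979). The second is the simultaneous search of Stigler (1961) and Chade and Smith (2006). The two map the same preferences and costs into different behavior, so a researcher who estimates a search model usually has to pick one.

When consumers search for prices, the data can make this choice. The researcher sees the prices that a consumer found and checks whether bad draws go with longer searches. In much of the literature, however, prices are posted and consumers search for a match value known only to themselves. A consumer who searches twice may then have been disappointed by her first search, or she may have planned two searches all along. Recording the order of her searches does not say which.

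Liu (2021) proposes to estimate a match value model from the search order of one pair of products, leaving the match value distribution and product quality unspecified. Sequential search remains a maintained assumption there, and that paper closes by asking what can be done under simultaneous search. I show that data on one product and its rivals can identify marginal search costs without knowledge of the method, and can then identify the method itself.

Fix a product $j$ with price $p$ and a search cost variable $z$ that adds $\varphi(z)$ dollars to the cost of searching it. Under the assumptions of Section \ref{sec:model}, and wherever the denominators are nonzero,
\begin{equation}\label{eq:intro}
\varphi'(z)=\frac{\partial_z \Pr(\text{buy } j)}{\partial_p \Pr(\text{search } j)}
\;\geq\;
\frac{\partial_z \Pr(\text{buy } j \text{ or search a rival})}{\partial_p \Pr(\text{search } j \text{ or search a rival})}.
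\end{equation}
The two ratios are equal if search is sequential. The reason is that a sequential searcher who inspects $j$ and does not buy it goes on to inspect the rivals she would have inspected in its absence. For a simultaneous searcher, $j$ can take a rival's place on the shortlist, and the rival stays unsearched even when $j$ disappoints. The gap in \eqref{eq:intro} comes from these consumers alone. Theorem \ref{thm:method}, the main result, makes this exact. It also shows that any positive share of simultaneous searchers is detected on every rectangle of $(p,z)$, provided that their tastes have full support and their searches can disappoint.

The first advantage of this approach is that it needs little data. It uses neither match values nor search order, and only one product's price and cost have to vary. Under the ordering condition common in empirical work on simultaneous search, the rivals can be replaced by a single product, so one pair suffices.

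The second advantage is that no distribution is specified. Tastes, match value distributions, baseline search costs and the method may differ across consumers and depend on one another. Product quality is a fixed effect.

The third advantage is that inference is standard. A weighted average of the gap has an asymptotically normal root-$n$ estimator, which is computed without solving any search problem (Theorem \ref{thm:est}).

The result has limits. It requires correct beliefs, match values that are independent given the consumer's type, and a count of consumers who search nothing. It also requires price variation, cost variation, purchase data and a common $\varphi$. For each of these last four, Theorem \ref{thm:nec} constructs a simultaneous and a sequential population that generate identical data once that ingredient is removed. Unbounded variation gives more. It allows $\varphi$ to differ across consumers (Theorem \ref{thm:het}). It also identifies how many dollars consumers lose relative to Weitzman's rule when they may face caps, batching, fatigue or limited recall (Theorem \ref{thm:loss}).

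Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} sets out the model. Section \ref{sec:id} contains the identification results, Section \ref{sec:est} the estimator, and Section \ref{sec:ext} the extensions.

\section{Relevant Literature}\label{sec:lit}

The closest papers ask which method consumers use. De los Santos, Horta\c{c}su and Wildenbeest (2012) test sequential search with browsing histories and the prices that consumers encountered. Honka and Chintagunta (2017) show that the method is nonparametrically identified from consideration sets, the realized prices in those sets and the market price distributions. In both papers the researcher has data on the attribute being searched for. Honka, Horta\c{c}su and Wildenbeest (2019) survey this work. I know of no earlier result that identifies the method nonparametrically when nothing revealed by search is observed.

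A second strand estimates match value models under a given method. Examples with sequential search are Ursu (2018) and Moraga-Gonz\'alez, S\'andor and Wildenbeest (2023); see Ursu, Seiler and Honka (2023) for an overview. Yavorsky, Honka and Chen (2021) use a cost shifter to identify the variance of normal match values. From Liu (2021) I take the model and the idea of holding one or two products fixed while leaving the match value distribution unknown.

Other work seeks conclusions that are robust to the search process. Abaluck, Compiani and Zhang (2022) recover preferences under a range of search protocols when the researcher observes the hidden attribute. Sato and Shirakawa (2026) leave the information revealed by search unrestricted but keep Weitzman's rule. Bhattacharya and Martin (2026) identify the welfare effects of price changes under stable unobserved consideration sets.

Several of my tools are borrowed. Symmetry of derivatives as a consequence of a convex surplus function is classical (McFadden, 1981). Allen and Rehbeck (2019) use it to identify utility indices, and Theorem \ref{thm:cost} applies the same reasoning to search costs. Abaluck and Adams-Prassl (2021) identify consideration from asymmetries in demand. The description of sequential search by effective values is due to Kleinberg, Waggoner and Weyl (2016), Armstrong (2017) and Choi, Dai and Kim (2018). Choi (2026) uses a different symmetry, involving the inspection costs of two options, to characterize when an index rule is optimal. The estimation theory follows Powell, Stock and Stoker (1989) and Newey and McFadden (1994). What is new here is the second ratio in \eqref{eq:intro}, the sign and meaning of the gap, and the identification and non-identification results.

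\section{Model}\label{sec:model}

\subsection{Model Primitives}

There are products $\mathcal J=\{1,\dots,J\}$, $J\geq2$, and an outside option whose known utility is normalized to zero. The utility of product $k$, in dollars, is
\[
u_k=\delta_k-p_k+\epsilon_k .
\]
The consumer knows the prior utility $\delta_k$ and the price $p_k$. She learns the match value $\epsilon_k$ by paying $c_k>0$. She can buy at most one product, which she must have searched, and she is free not to search at all.

Her \emph{type} $\theta$ includes $\delta=(\delta_k)_k$, the match value distributions $(F_k)_k$, her baseline search costs and her search method. Given $\theta$, the $\epsilon_k$ are independent, with distributions $F_k$ and finite means. The distribution of $\theta$ is unknown. Define
\[
G_k(w)=\E[(\epsilon_k-w)^+\mid\theta],\qquad g_k=G_k(p_k-\delta_k)-c_k .
\]
Thus $g_k$ is the gain from searching $k$ and nothing else. The function $G_k$ is convex and 1-Lipschitz. It is strictly decreasing where it is positive, and it takes every positive value.

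\subsection{The Optimal Strategies}

A \emph{sequential} consumer follows Weitzman's rule. She ranks products by their reservation utilities
\[
r_k=\delta_k-p_k+G_k^{-1}(c_k)
\]
and searches in that order. She stops when the best utility in hand, including zero, exceeds every remaining $r_k$, and takes that option. Note that $r_k$ has the sign of $g_k$.

A \emph{simultaneous} consumer searches the set $A\subseteq\mathcal J$ that maximizes
\[
U(A)=\E\Big[\max\big(0,\max_{k\in A}u_k\big)\Bigm|\theta\Big]-\sum_{k\in A}c_k,\qquad U(\emptyset)=0,
\]
and then takes the best option found. The population may contain both kinds of consumer.

\subsection{Empirical Specification}

Fix a product $j$ and write $p=p_j$. Its search cost is
\begin{equation}\label{eq:cost}
c_j=\bar c_j+\varphi(z),
\end{equation}
where $\bar c_j$ is part of the type and $\varphi$ is an unknown strictly increasing function. The variable $z$ could be distance or loading time. It enters the problem only through \eqref{eq:cost}. The prices and costs of the other products, which I call rivals, are either held fixed by conditioning or counted as part of $\theta$.

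\begin{assumption}\label{as:exog}
(a) $(p,z)$ is independent of $(\theta,\epsilon)$, and its support contains an open rectangle $\mathcal X=\mathcal P\times\mathcal Z$.

(b) At each $(p,z)$ there are almost surely no ties. That is, no $u_k$ or $r_k$ is zero, the positive ones are distinct, and a simultaneous consumer has a unique optimal set both with and without $j$ on offer.
\end{assumption}

All statements may be conditional on observed covariates or on the market. The specification of Liu (2021) is the case in which $\bar c_j=0$, $\varphi$ is exponential, $F_k$ is common to all consumers, and $\delta_k$ is the sum of an index $x_k'\beta$, a quality $\xi_k$ and taste shocks. Because $j$ is held fixed, part (a) does not restrict how quality is related to prices or costs across products. It does rule out setting $p$ or $z$ according to a consumer's unobserved tastes.

\subsection{The Observed Outcome}

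Fix a nonempty set $I$ of rivals. The researcher observes $(p,z)$ and
\[
B=\ind\{\text{buys }j\},\qquad S=\ind\{\text{searches }j\},\qquad R=\ind\{\text{searches some product in }I\}.
\]
Put $B^*=\max(B,R)$ and $S^*=\max(S,R)$. Let $b,s,b^*,s^*$ be the means of $B,S,B^*,S^*$ at $(p,z)$.

\begin{assumption}\label{as:smooth}
The functions $\varphi,b,s,b^*,s^*$ are continuously differentiable and $\varphi'>0$. For each $z\in\mathcal Z$ there is a $p\in\mathcal P$ with $\partial_ps(p,z)\neq0$.
\end{assumption}

\begin{assumption}\label{as:set}
Either (a) $I$ is the set of all rivals, or (b) each simultaneous consumer has the same search cost for all rivals, and her distributions of their utilities are ordered by first-order stochastic dominance.
\end{assumption}

Part (a) places no restriction on the model. Part (b) is the ordering condition used by Honka (2014), following Chade and Smith (2006). It allows $I=\{i\}$, so that only the pair $(i,j)$ has to be observed.

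Let $R^0$ be the value that $R$ would take, for the same type and match values, if $j$ were not on offer. Call a consumer \emph{displaced} if
\[
R^0=1,\qquad R=0,\qquad B=0 .
\]
Product $j$ keeps such a consumer from searching in $I$ although she does not buy it. Let $D(p,z)$ be the probability of displacement. Neither $R^0$ nor $D$ is observed.

\begin{lemma}\label{lem:disp}
Let Assumptions \ref{as:exog} and \ref{as:set} hold.

(a) At each $(p,z)$, almost surely,
\[
S^*=R^0+(1-R^0)S,\qquad B^*=R^0+(1-R^0)B-\ind\{\text{displaced}\}.
\]

(b) A sequential consumer is almost surely not displaced.

(c) For $z_0<z_1$,
\[
D(p,z_0)-D(p,z_1)=\Pr\big(\text{displaced at }(p,z_0)\text{ and does not search $j$ at }(p,z_1)\big).
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:disp}. \end{proof}

\section{Identification}\label{sec:id}

\subsection{Search Cost}

A higher price lowers the consumer's expected payoff at the rate at which she buys $j$. A higher search cost lowers it at the rate at which she searches $j$. Equality of the cross derivatives gives the first result.

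\begin{theorem}\label{thm:cost}
Let Assumptions \ref{as:exog} and \ref{as:smooth} hold. Whatever the mix of search methods,
\[
\partial_zb=\varphi'(z)\,\partial_ps\quad\text{on }\mathcal X .
\]
Hence $\varphi$ is identified on $\mathcal Z$, in dollars, up to an additive constant.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

\subsection{Search Method}

By Theorem \ref{thm:cost}, the data identify
\[
\Delta(p,z)=\partial_zb^*(p,z)-\varphi'(z)\,\partial_ps^*(p,z).
\]
To detect simultaneous consumers, we need some of them to be choosing between $j$ and a rival. The next assumption guarantees this.

\begin{assumption}\label{as:rich}
Among simultaneous consumers, (a) conditional on the rest of the type, $\delta$ has support $\mathbb R^J$, and (b) $\Pr(u_j<r_j\mid\theta)>0$ at each $z\in\mathcal Z$.
\end{assumption}

Part (a) holds with independent normal or extreme value taste shocks. Part (b) says that a search of $j$ can disappoint. It holds whenever $\epsilon_j$ is unbounded below.

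\begin{theorem}\label{thm:method}
Let Assumptions \ref{as:exog}--\ref{as:set} hold. Then $\Delta\geq0$ on $\mathcal X$. For every rectangle $[p_0,p_1]\times[z_0,z_1]\subset\mathcal X$ with nonempty interior,
\begin{equation}\label{eq:main}
\int_{p_0}^{p_1}\!\!\int_{z_0}^{z_1}\Delta(p,z)\,dz\,dp=\int_{p_0}^{p_1}\big[D(p,z_0)-D(p,z_1)\big]\,dp .
\end{equation}
If almost all consumers are sequential, then $\Delta=0$ on $\mathcal X$. If Assumption \ref{as:rich} holds and a positive share of consumers is simultaneous, then \eqref{eq:main} is strictly positive on every such rectangle.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Under Assumptions \ref{as:exog}--\ref{as:rich}, then, a population that contains simultaneous consumers cannot be imitated by a sequential one. This remains true if the imitating population has a different $\varphi$ and different distributions of tastes, match values and costs. The theorem determines whether the share of simultaneous consumers is zero. It does not determine the size of that share.

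To see why the theorem holds, divide consumers according to $R^0$. For those with $R^0=0$, the outcomes $(B^*,S^*)$ equal $(B,S)$. Membership in this group does not depend on $(p,z)$ or $\epsilon_j$, so the symmetry of Theorem \ref{thm:cost} holds within it. For those with $R^0=1$, we have $S^*=1$, and $B^*=1$ unless the consumer is displaced. So only displacement can break the symmetry. A higher cost of searching $j$ can end a displacement but cannot start one. The contributions of different consumers therefore cannot cancel.

\subsection{Limits of Identification}

The next theorem shows that simultaneous search can be invisible to a researcher who lacks one ingredient, even if she has more data in other respects.

\begin{theorem}\label{thm:nec}
Let $J=2$, $j=1$ and $I=\{2\}$, and let $(p_1,p_2,z_1,z_2)$ range over any given bounded box. In each case below there is a population of simultaneous consumers, with $D$ strictly decreasing in $z_1$, and a population of sequential consumers that generate the same data. Neither has ties, and all outcome probabilities are affine on the box. In cases (i)--(iii), $c_k=\bar c_k+z_k$.
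\begin{enumerate}
\item[(i)] The searched set and the purchase are observed and both prices vary, but $(z_1,z_2)$ is fixed.
\item[(ii)] The searched set and the purchase are observed and both cost variables vary, but $(p_1,p_2)$ is fixed.
\item[(iii)] All four variables vary and the searched set is observed, but the purchase is not.
\item[(iv)] All four variables vary and the searched set and the purchase are observed, but $c_k=\bar c_k+\lambda_\theta z_k$, where $\lambda_\theta\in\{1,2\}$ is part of the type.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:nec}. \end{proof}

These populations have bounded tastes, so they do not satisfy Assumption \ref{as:rich}. They do have a strictly decreasing $D$, which is the only consequence of that assumption used in Theorem \ref{thm:method}. In cases (i)--(iii), restoring the missing data would separate the two populations by \eqref{eq:main}.

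\section{Estimator}\label{sec:est}

Suppose that we observe an iid sample of consumers $a=1,\dots,n$, and write $X_a=(p_a,z_a)$. Let $\hat f$ be the kernel estimator of the density $f$ of $X_a$, with kernel $K$ and bandwidth $h$. Let $\hat b,\hat s,\hat b^*,\hat s^*$ be the corresponding Nadaraya--Watson regression estimators.

Choose a weight $w(p,z)=w_1(p)w_2(z)$. The parameters of interest are the average marginal search cost and the average gap,
\[
\mu=\int w_2\,\varphi'\,dz,\qquad \tau=\iint w\,\Delta\,dp\,dz .
\]
Put $m(z)=\int w_1\,\partial_ps\,dp$ and $m^*(z)=\int w_1\,\partial_ps^*\,dp$, and define $\hat m,\hat m^*$ in the same way from $\hat s,\hat s^*$. The estimators are
\[
\hat\varphi'(z)=\frac{\int w_1\,\partial_z\hat b\,dp}{\hat m(z)},\qquad
\hat\mu=\int w_2\,\hat\varphi'\,dz,\qquad
\hat\tau=\iint w\,\big(\partial_z\hat b^*-\hat\varphi'\,\partial_p\hat s^*\big)\,dp\,dz .
\]

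\begin{assumption}\label{as:kernel}
(a) On $\mathcal X$, $f$ is positive and $f,b,s,b^*,s^*$ are six times continuously differentiable.

(b) $w_1$ and $w_2$ are continuously differentiable probability densities with compact supports in $\mathcal P$ and $\mathcal Z$, and $m\neq0$ on the support of $w_2$.

(c) $K:\mathbb R^2\to\mathbb R$ is twice continuously differentiable, has compact support and integrates to one. Its moments of orders one to five vanish. The bandwidth is $h=n^{-1/10}$.
\end{assumption}

For a function $\alpha$ of $(p,z)$ and random variables $Y_1,Y_2$, write
\[
\Lambda[\alpha](Y_1,Y_2)=\frac{-Y_1\,\partial_z\alpha+Y_2\,\varphi'\,\partial_p\alpha}{f},
\]
evaluated at the consumer's $(p,z)$ and set to zero outside the support of $w$. Define
\begin{align*}
\psi_\mu&=\Lambda[w/m](B-b,\,S-s),\\
\psi_\tau&=\Lambda[w](B^*-b^*,\,S^*-s^*)-\Lambda[wm^*/m](B-b,\,S-s).
\end{align*}
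Let $\hat\sigma^2$ be the sample mean of $\hat\psi_\tau^2$, where $\hat\psi_\tau$ replaces each unknown function by its estimate.

\begin{theorem}\label{thm:est}
Let Assumptions \ref{as:exog}--\ref{as:set} and \ref{as:kernel} hold. Then $\sqrt n\,(\hat\mu-\mu,\hat\tau-\tau)$ converges in distribution to a centered normal vector with the covariance matrix of $(\psi_\mu,\psi_\tau)$, and $\hat\sigma^2\to\E\psi_\tau^2$ in probability.

Consider the test that rejects sequential search when $\sqrt n\,\hat\tau>q\hat\sigma$, where $q$ is the standard normal quantile of order $1-\alpha_0$. If almost all consumers are sequential and $\E\psi_\tau^2>0$, the rejection probability tends to $\alpha_0$. If Assumption \ref{as:rich} holds and a positive share is simultaneous, it tends to one.
\end{theorem}
\begin{proof} See Appendix \ref{app:est}. \end{proof}

These limits are for a fixed population. The vector $(B,S,B^*,S^*)$ has five possible values, which are affinely independent. So $\E\psi_\tau^2>0$ if all five have positive probability throughout $\mathcal X$.

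\section{Extensions}\label{sec:ext}

\subsection{Preferences and the Match Value Distribution}

The other objects studied by Liu (2021) can also be recovered without knowing the method. Suppose that $\delta_j$ contains a term $x'\beta$ with a common $\beta$, and that $x$ varies continuously and exogenously. Then $s$ depends on $(x,p)$ only through $x'\beta-p$, so $\beta=-\partial_xs/\partial_ps$. For match values we have the following.

\begin{proposition}\label{prop:match}
Let Assumptions \ref{as:exog}, \ref{as:smooth} and \ref{as:set}(a) hold. Suppose that $F_j$ is continuous and that $F_j$ and $\bar c_j$ are common to all consumers. Put $\bar\epsilon(z)=G_j^{-1}(\bar c_j+\varphi(z))$. Wherever $\partial_ps^*\neq0$,
\[
\bar\epsilon\,'(z)=-\frac{\partial_zs^*}{\partial_ps^*},\qquad
1-F_j(\bar\epsilon(z))=\varphi'(z)\,\frac{\partial_ps^*}{\partial_zs^*}.
\]
If there is such a point for every $z$, then $F_j$ is identified on $\bar\epsilon(\mathcal Z)$ up to location.
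\end{proposition}
\begin{proof}
Under either method, a consumer searches nothing exactly when every $g_k$ is negative (see Appendix \ref{app:disp}). Hence
\[
1-s^*=\Pr\big(\delta_j<p-\bar\epsilon(z),\ g_k<0\text{ for all }k\neq j\big),
\]
which is a function of $p-\bar\epsilon(z)$. This gives the first formula. Differentiating $G_j(\bar\epsilon(z))=\bar c_j+\varphi(z)$ and using $G_j'=-(1-F_j)$ gives the second.
\end{proof}

\subsection{If the Search Cost Variable Is Discrete}

A binary cost variable is enough if the price ranges widely.

\begin{proposition}\label{prop:disc}
Let Assumptions \ref{as:exog} and \ref{as:set} hold with $\mathcal X$ replaced by $\mathbb R\times\{z_0,z_1\}$, where $z_0<z_1$. Then $d=\varphi(z_1)-\varphi(z_0)$ equals $\int_{\mathbb R}[b(p,z_0)-b(p,z_1)]\,dp$. Moreover,
\begin{equation}\label{eq:disc}
d\,\Big(1-\lim_{p\to\infty}s^*(p,z_0)\Big)-\int_{\mathbb R}\big[b^*(p,z_0)-b^*(p,z_1)\big]\,dp
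\end{equation}
is zero if almost all consumers are sequential. It lies in $(0,\infty]$ if Assumption \ref{as:rich} holds and a positive share is simultaneous.
\end{proposition}
\begin{proof} See Appendix \ref{app:het}. \end{proof}

\subsection{Heterogeneous Preference and Search Cost}

Random coefficients on price or on $z$ make the dollar effect of $z$ differ across consumers. Theorem \ref{thm:nec}(iv) shows that bounded variation can then fail. Unbounded price variation for one pair of products restores identification.

Take $I=\{i\}$ and let $c_k=\bar c_k+\varphi_\theta(z_k)$ for $k\in\{i,j\}$. The function $\varphi_\theta$ is strictly increasing and specific to the consumer, but the same for both products. Fix $z_0$ and a price $\bar p_i$, and evaluate $b^*$ at $(p_i,z_i)=(\bar p_i,z_0)$. Let $b_i^0(p_i,z_i)$ be the demand for $i$ when $j$ is not on offer, which I take to be observed. For $t>0$ define
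\[
T(t)=\int_{-\infty}^{\bar p_i}\big[b_i^0(p_i,z_0)-b_i^0(p_i,z_0+t)\big]dp_i-\int_{\mathbb R}\big[b^*(p,z_0)-b^*(p,z_0+t)\big]dp .
\]

\begin{theorem}\label{thm:het}
Let Assumption \ref{as:exog} hold at all prices and all cost variables near $z_0$, both for $j$ and for $i$ in the market without $j$. Let Assumption \ref{as:set} hold at $(\bar p_i,z_0)$, as it always does when $J=2$. Suppose that $\varphi_\theta'(z_0)>0$ exists and that, for small $t>0$, the quotients $[\varphi_\theta(z_0+t)-\varphi_\theta(z_0)]/t$ are bounded by one integrable function of $\theta$.

If almost all consumers are sequential, then $T(t)/t\to0$ as $t\downarrow0$. If Assumption \ref{as:rich} holds and a positive share is simultaneous, then $\liminf_{t\downarrow0}T(t)/t>0$.
\end{theorem}
\begin{proof} See Appendix \ref{app:het}. \end{proof}

\subsection{Other Search Methods and the Welfare Loss}

Consumers need not use either of the two methods. Write $v_k=\delta_k+\epsilon_k$. A \emph{policy} is a deterministic rule that says, given the values $v_k$ seen so far, what to search next or what to buy. A \emph{method} assigns to each policy a penalty in $[0,\infty]$ that does not depend on prices or search costs. The penalty is zero for every policy that searches at most one product. The consumer chooses a policy that maximizes expected utility net of search costs and the penalty. I assume that a maximizer exists and is selected measurably.

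Sequential search has no penalties. Simultaneous search puts an infinite penalty on policies whose searched set depends on what is found. The definition also covers a cap on the number of searches, a charge for additional rounds of search (compare Morgan and Manning, 1985), fatigue and costly recall. The method is part of the type and is unknown.

Let $V_\theta$ be the consumer's maximized payoff and $V_\theta^W$ her payoff from Weitzman's rule with no penalty. At baseline prices $p^0\in\mathbb R^J$ and baseline costs, the welfare loss is
\[
L=\E\big[V_\theta^W-V_\theta\big].
\]
Since $V_\theta\leq V_\theta^W$, we have $L=0$ exactly when almost every consumer attains the payoff of Weitzman's rule.

In this subsection $p$ is the vector of all prices. Let $Z(p,t)$ be the probability of no search when each $c_k$ is raised by $t_k$ dollars above its baseline. Let $Q(p)$ be the probability of no purchase at baseline costs. The amounts $t_k$ may come from cost variables as in \eqref{eq:cost}, because Theorem \ref{thm:cost} holds for every method of this kind (Appendix \ref{app:loss}).

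\begin{theorem}\label{thm:loss}
Suppose that prices and cost increments are independent of $(\theta,\epsilon)$, and that $\E[(v_k^+)^J]<\infty$ for all $k$. Suppose that $Z(p,t)$ and $Q(p)$ are known for all $p\geq p^0$ and $t\geq0$. Then $L$ is identified. Specifically, let $\nu_p$ be the law on $[0,\infty)^J$ whose distribution function is the right-continuous version of $Z(p,\cdot)$, and put
\[
H(p)=\int\prod_{k}(p_k+t_k)\,d\nu_p(t),\qquad
\Phi(p)=\lim_{h\downarrow0}\,h^{-J}\sum_{A\subseteq\mathcal J}(-1)^{J-|A|}H(p+h\ind_A).
\]
Then
\[
L=\int_0^\infty\big[Q(p^0+y\ind_{\mathcal J})-\Phi(p^0+y\ind_{\mathcal J})\big]\,dy .
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:loss}. \end{proof}

The idea is that all these methods agree on whether to search at all. That decision reveals $\Phi$, the probability of no purchase that would prevail under Weitzman's rule. The loss is the area between the two demand curves.

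\section{Conclusion}

The search method in a match value model can be tested instead of assumed. Under sequential search, a product that is not bought does not keep a consumer from searching its rivals. Under simultaneous search it can, and this shows up as a signed asymmetry between the effects of price and search cost. The marginal dollar cost of search is identified in either case.

I have not taken the test to data. The Expedia sample used by Liu (2021) contains only sessions with at least one click, whereas the test needs sessions without clicks too. A platform that randomizes a discount and a loading delay for one listing would generate suitable data. Two questions remain open: how large the share of simultaneous searchers is, and what can be said when one search is informative about other products.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
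Abaluck, J. and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. \emph{Quarterly Journal of Economics} 136.

Abaluck, J., G. Compiani and F. Zhang (2022). A method to estimate discrete choice models that is robust to consumer search. Working paper.

Allen, R. and J. Rehbeck (2019). Identification with additively separable heterogeneity. \emph{Econometrica} 87.

Armstrong, M. (2017). Ordered consumer search. \emph{Journal of the European Economic Association} 15.

Bhattacharya, D. and R. J. Martin (2026). Unobserved consideration and consumer welfare. arXiv:2611.07774.

Chade, H. and L. Smith (2006). Simultaneous search. \emph{Econometrica} 74.

Choi, M. (2026). Understanding Pandora's rule: Why it works and when it works. arXiv:2612.02097.

Choi, M., A. Y. Dai and K. Kim (2018). Consumer search and price competition. \emph{Econometrica} 86.

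De los Santos, B., A. Horta\c{c}su and M. R. Wildenbeest (2012). Testing models of consumer search using data on web browsing and purchasing behavior. \emph{American Economic Review} 102.

Honka, E. (2014). Quantifying search and switching costs in the US auto insurance industry. \emph{RAND Journal of Economics} 45.

Honka, E. and P. Chintagunta (2017). Simultaneous or sequential? Search strategies in the U.S. auto insurance industry. \emph{Marketing Science} 36.

Honka, E., A. Horta\c{c}su and M. R. Wildenbeest (2019). Empirical search and consideration sets. In \emph{Handbook of the Economics of Marketing}, Vol. 1.

Kleinberg, R., B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. arXiv:1603.07682.

Liu, J. (2021). Sequential search models: A pairwise maximum rank approach. arXiv:2104.13865.

McFadden, D. (1981). Econometric models of probabilistic choice. In \emph{Structural Analysis of Discrete Data with Econometric Applications}. MIT Press.

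Moraga-Gonz\'alez, J. L., Z. S\'andor and M. R. Wildenbeest (2023). Consumer search and prices in the automobile market. \emph{Review of Economic Studies} 90.

Morgan, P. and R. Manning (1985). Optimal search. \emph{Econometrica} 53.

Newey, W. K. and D. McFadden (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, Vol. 4.

Powell, J. L., J. H. Stock and T. M. Stoker (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57.

Sato, H. and R. Shirakawa (2026). Feasible search behavior. arXiv:2609.16431.

Stigler, G. J. (1961). The economics of information. \emph{Journal of Political Economy} 69.

Ursu, R. (2018). The power of rankings: Quantifying the effect of rankings on online consumer search and purchase decisions. \emph{Marketing Science} 37.

Ursu, R., S. Seiler and E. Honka (2023). The sequential search model: A framework for empirical research. CESifo Working Paper 10264.

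Weitzman, M. L. (1979). Optimal search for the best alternative. \emph{Econometrica} 47.

Yavorsky, D., E. Honka and K. Chen (2021). Consumer search in the U.S. auto industry: The role of dealership visits. \emph{Quantitative Marketing and Economics} 19.
\par}

\appendix

\section{Proof of Lemma \ref{lem:disp}}\label{app:disp}

Throughout, discard the null event on which there are ties.

\subsection*{Sequential consumers}

Let $\kappa_k=\min(u_k,r_k)$ be the effective value of $k$. I use the following result of Kleinberg, Waggoner and Weyl (2016), Armstrong (2017) and Choi, Dai and Kim (2018). With independent match values, Weitzman's rule buys $k$ exactly when $\kappa_k>\max(0,\max_{l\neq k}\kappa_l)$, apart from ties. Its expected payoff is $\E[\max(0,\max_k\kappa_k)\mid\theta]$.

Product $k$ is searched exactly when $r_k>0$ and $u_l<r_k$ for every $l$ with $r_l>r_k$. For such $l$, $u_l<r_k$ is equivalent to $\kappa_l<r_k$. For $l$ with $r_l<r_k$, the inequality $\kappa_l<r_k$ is automatic. Some product in a set $A$ is searched exactly when the one with the highest reservation utility is. Hence
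\begin{equation}\label{eq:searched}
\text{some product in $A$ is searched}\iff\max_{k\in A}r_k>\max\big(0,\max_{l\notin A}\kappa_l\big).
\end{equation}

Put $\rho=\max_{k\in I}r_k$ and $M'=\max(0,\max_{l\notin I\cup\{j\}}\kappa_l)$. By \eqref{eq:searched},
\[
R^0=\ind\{\rho>M'\},\qquad R=\ind\{\rho>\max(M',\kappa_j)\}.
\]
So $R\leq R^0$. If $R^0=1$ and $R=0$, then $\kappa_j>\rho>M'$. Since $\rho\geq\kappa_k$ for all $k\in I$, the consumer buys $j$, and $B=S=1$. This proves (b). It also proves (a) for sequential consumers, by checking the cases $R^0=0$ and $R^0=1$.

\subsection*{Simultaneous consumers}

Adding products raises a maximum by less when the initial set is larger. So for $A'\subseteq A$ and $C$ disjoint from $A$,
\begin{equation}\label{eq:submod}
U(A\cup C)-U(A)\leq U(A'\cup C)-U(A').
\end{equation}
In particular, a product with $g_k=U(\{k\})<0$ is never searched. If some $g_k>0$, the empty set is not optimal.

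Let $A$ and $A^0$ be the optimal sets with and without $j$ on offer. I claim that $A^0$ is not a proper subset of $A\setminus\{j\}$. Otherwise $C=A\setminus(A^0\cup\{j\})$ is nonempty, and \eqref{eq:submod} gives
\[
U(A)-U(A\setminus C)\leq U(A^0\cup C)-U(A^0)<0,
\]
which contradicts the optimality of $A$.

Under Assumption \ref{as:set}(a), $R^0=0$ means $A^0=\emptyset$. The claim then gives $A\setminus\{j\}=\emptyset$, so $R=0$. Under Assumption \ref{as:set}(b), replacing a rival by one that dominates it does not lower $U$. By uniqueness, both $A^0$ and $A\setminus\{j\}$ are initial segments of the ranking of rivals. They are therefore nested, and the claim gives $A\setminus\{j\}\subseteq A^0$. In both cases $R\leq R^0$.

If $S=0$, then $A=A^0$ and $R=R^0$. So $R^0=1$ implies $S^*=1$. Together with $R\leq R^0$ and the definition of displacement, this proves (a).

For (c), lowering $z$ raises $U(A)$ by the same amount for all sets that contain $j$ and leaves the others unchanged. A consumer who searches $j$ at $z_1$ therefore searches the same set and makes the same purchase at $z_0$. She is displaced at both points or at neither. A consumer who does not search $j$ at $z_1$ has $R=R^0$ there, so she is not displaced at $z_1$. Subtracting gives (c). \qed

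\section{Proofs of Theorems \ref{thm:cost} and \ref{thm:method}}\label{app:main}

Let $\omega=(\theta,(\epsilon_k)_{k\neq j})$ for a sequential consumer and $\omega=\theta$ for a simultaneous one. In both cases $R^0$ is a function of $\omega$. Let $S_\omega(p,c)$ and $B_\omega(p,c)$ be the probabilities, given $\omega$, of searching and buying $j$ when $c_j=c$. Ties are resolved as in the next proof, which changes no population probability by Assumption \ref{as:exog}(b).

\begin{lemma}\label{lem:env}
For every $\omega$, $p_0<p_1$ and $0<c_0<c_1$,
\begin{equation}\label{eq:env}
\int_{p_0}^{p_1}\big[B_\omega(p,c_0)-B_\omega(p,c_1)\big]dp=\int_{c_0}^{c_1}\big[S_\omega(p_0,c)-S_\omega(p_1,c)\big]dc .
\end{equation}
The integrand on the left is nonnegative. For each $c$, $S_\omega(p,c)=1$ for all low enough $p$, and $S_\omega(p,c)=0$ for all high enough $p$.
\end{lemma}

\begin{proof}
We find a convex function $\Psi(p,c)$ with subgradient $-(B_\omega,S_\omega)$.

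For a sequential consumer, put $M=\max(0,\max_{k\neq j}\kappa_k)$, which is a function of $\omega$. By \eqref{eq:searched} she searches $j$ when $r_j>M$, and she buys it when in addition $u_j>M$. Since $\epsilon_j$ has distribution $F_j$ given $\omega$,
\[
S_\omega=\ind\{G_j(M+p-\delta_j)>c\},\qquad B_\omega=S_\omega\cdot\big[1-F_j(M+p-\delta_j)\big].
\]
So $\Psi=(G_j(M+p-\delta_j)-c)^+$ has the required subgradient. The last two claims follow from these formulas.

For a simultaneous consumer, take $\Psi=\max_AU(A)$. This is the supremum, over sets and purchase rules, of functions that are affine in $(p,c)$. An optimal choice has slope $-(B_\omega,S_\omega)$, which is therefore a subgradient. To resolve ties, select the best set containing $j$ by a fixed priority, and use it only if it is strictly better than every set without $j$. That set does not depend on $c$, so $B_\omega$ is nonincreasing in $c$. Finally, $U(\{j\})\to\infty$ as $p\to-\infty$, and $g_j<0$ for large $p$.

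A convex function of one variable is the integral of any selection of its subgradients. So both sides of \eqref{eq:env} equal $\Psi(p_0,c_0)-\Psi(p_1,c_0)-\Psi(p_0,c_1)+\Psi(p_1,c_1)$.
\end{proof}

\begin{lemma}\label{lem:swap}
Fix $i\in I$, the match value distributions and the search costs of a simultaneous consumer, with $\Pr(u_j<r_j\mid\theta)>0$. There are $e>0$ and $\pi>0$, not depending on $\delta$ or prices, with the following property. If $d>0$ and
\begin{equation}\label{eq:region}
0<g_i<e,\qquad g_i<g_j<g_i+\min(e,d),\qquad g_k<0\ \text{ for }k\neq i,j,
\end{equation}
then she is displaced with probability at least $\pi$, and she does not search $j$ once $c_j$ is raised by $d$.
\end{lemma}

\begin{proof}
We have $U(\{i,j\})=g_i+g_j-O$, where $O=\E[\min(u_i^+,u_j^+)\mid\theta]$. Each $g_k$ is continuous in $\delta_k-p_k$, and strictly increasing where $g_k>-c_k$. Let $O_0$ be the value of $O$ when $g_i=g_j=0$. There $u_i^+$ and $u_j^+$ are independent with means $c_i,c_j>0$, so $O_0>0$. Also $O\geq O_0$ whenever $g_i,g_j\geq0$.

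When $g_j=0$ we have $r_j=0$, so $\Pr(u_j<0\mid\theta)>0$. Hence there are $e\in(0,O_0)$ and $\pi>0$ such that $\Pr(u_j<0\mid\theta)\geq\pi$ whenever $0\leq g_j\leq2e$.

Under \eqref{eq:region}, only subsets of $\{i,j\}$ can be optimal. Since $g_j>g_i>0$ and $g_i<O$, the optimal set is $\{j\}$. Without $j$ it is $\{i\}$. So the consumer is displaced whenever $u_j<0$. After the cost increase, $g_j-d<g_i<O$, and the optimal set is $\{i\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cost}]
Substitute $c=\bar c_j+\varphi(z)$ in \eqref{eq:env} and take expectations. The integrands are bounded, so Fubini's theorem gives
\[
\int_{p_0}^{p_1}[b(p,z_0)-b(p,z_1)]\,dp=\int_{z_0}^{z_1}\varphi'(z)\,[s(p_0,z)-s(p_1,z)]\,dz .
\]
Thus the continuous function $\partial_zb-\varphi'\partial_ps$ integrates to zero over every rectangle, and so it vanishes. Assumption \ref{as:smooth} lets us solve for $\varphi'(z)$ at each $z$.
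\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:method}]
By Lemma \ref{lem:disp}(a),
\begin{equation}\label{eq:decomp}
\E[(1-R^0)B_\omega]=b^*+D-\E R^0,\qquad \E[(1-R^0)S_\omega]=s^*-\E R^0 ,
\end{equation}
and $\E R^0$ does not depend on $(p,z)$. Multiply \eqref{eq:env} by $1-R^0$, substitute for $c$ as before, and take expectations:
\[
\int_{p_0}^{p_1}\big[(b^*+D)(p,z_0)-(b^*+D)(p,z_1)\big]dp=\int_{z_0}^{z_1}\varphi'(z)\big[s^*(p_0,z)-s^*(p_1,z)\big]dz .
\]
Rearranging gives \eqref{eq:main}. By Lemma \ref{lem:disp}(c), its right side is nonnegative for every rectangle. Since $\Delta$ is continuous, $\Delta\geq0$. If almost all consumers are sequential, then $D=0$ by Lemma \ref{lem:disp}(b), and so $\Delta=0$.

Now let Assumption \ref{as:rich} hold with a positive share of simultaneous consumers. Fix $p$, evaluate costs at $z_0$, and put $d=\varphi(z_1)-\varphi(z_0)>0$. Given the rest of the type, \eqref{eq:region} defines an open set of vectors $\delta$. It is nonempty because each $g_k$ takes every value above $-c_k$. It therefore has positive conditional probability. Lemmas \ref{lem:swap} and \ref{lem:disp}(c) give $D(p,z_0)>D(p,z_1)$. This holds for every $p$, so \eqref{eq:main} is positive.
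\end{proof}

\section{Proof of Theorem \ref{thm:nec}}\label{app:nec}

Shifting values and baseline costs translates the box, and changing the unit of money rescales it. So we may assume that $|p_k|,|z_k|\leq1/10$ and that any variable held fixed equals zero.

There are eight outcomes, which I identify with the unit vectors of $\mathbb R^8$:
\begin{itemize}
\item $\mathsf o$: search nothing;
\item $\mathsf n_k$ and $\mathsf y_k$: search only $k$, and then buy nothing or buy $k$;
\item $\mathsf t_0$ and $\mathsf t_k$: search both products, and then buy nothing or buy $k$.
\end{itemize}

\subsection*{Families of consumers}

Each family below is indexed by $\zeta$, uniform on $[-1,1]$. Write $l$ for the product other than $k$. The symbol $\langle x\rangle$ denotes a value $v=\delta+\epsilon$ that equals $x$ or $-10$ with probability $1/2$ each, and a plain number denotes a sure value. Put $\ell_k=p_k/2+z_k$ and $\ell_k'=p_k+z_k$. The first three families are simultaneous and the last three are sequential. In the rows Swap and Order, $k=1$.

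\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccccccc}
\toprule
Family & $v_k$ & $\bar c_k$ & $v_l$ & $\bar c_l$ & $\ell$ & $q^+$ & $q^-$\\
\midrule
Swap & $\langle40\rangle$ & $15-\zeta$ & $\langle60\rangle$ & $25$ & $\ell_1-\ell_2$ & $\frac12(\mathsf y_1+\mathsf n_1)$ & $\frac12(\mathsf y_2+\mathsf n_2)$\\
Add$_k$ & $20$ & $10-\zeta$ & $\langle100\rangle$ & $5$ & $\ell_k$ & $\frac12(\mathsf t_1+\mathsf t_2)$ & $\frac12(\mathsf y_l+\mathsf n_l)$\\
Sure$_k$ & $10$ & $10-\zeta$ & $-10$ & $5$ & $\ell_k'$ & $\mathsf y_k$ & $\mathsf o$\\
\midrule
Order & $\langle40\rangle$ & $15-\zeta$ & $\langle60\rangle$ & $25$ & $\ell_1-\ell_2$ & $\frac12\mathsf y_1+\frac14(\mathsf t_2+\mathsf t_0)$ & $\frac12\mathsf y_2+\frac14(\mathsf t_1+\mathsf t_0)$\\
Next$_k$ & $10$ & $10-\zeta$ & $\langle100\rangle$ & $5$ & $\ell_k'$ & $\frac12(\mathsf y_l+\mathsf t_k)$ & $\frac12(\mathsf y_l+\mathsf n_l)$\\
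Risky$_k$ & $\langle20\rangle$ & $10-\zeta$ & $-10$ & $5$ & $\ell_k$ & $\frac12(\mathsf y_k+\mathsf n_k)$ & $\mathsf o$\\
\bottomrule
\end{tabular}
\end{center}

In each row the outcome distribution is $q^+$ if $\zeta>\ell$ and $q^-$ if $\zeta<\ell$, for the following reasons.
\begin{itemize}
\item In Swap, $g_1=5+\zeta-\ell_1$ and $g_2=5-\ell_2$. Both are positive and below $O=(40-p_1)/4$. So only the product with the larger gain is searched.
\item In Order, $r_k=2g_k>0$. The product with the larger gain is searched first. It is bought if its value is high, and otherwise the other product is searched.
\item In Add$_k$, product $l$ is always searched. Adding $k$ is worth $(20-p_k)/2-c_k=\zeta-\ell_k$.
\item In Next$_k$, product $l$ is searched first and $r_k=\zeta-\ell_k'$.
\item In Sure$_k$ and Risky$_k$, $g_l<0$ and $g_k=\zeta-\ell$.
\end{itemize}
Since $|\ell|<1$, a family has outcome distribution $\frac12(q^++q^-)-\frac12\ell\,(q^+-q^-)$. Call $\ell\,(q^+-q^-)$ its \emph{response}.

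\subsection*{Matching the responses}

Give Swap, each Add$_k$ and each Sure$_k$ the weights $1$, $1$ and $\alpha$. The total response is
\[
\sum_k\Big\{\big[\tfrac12(\mathsf y_k+\mathsf n_k+\mathsf t_k+\mathsf t_l)-\mathsf y_l-\mathsf n_l\big]\ell_k+\alpha(\mathsf y_k-\mathsf o)\ell_k'\Big\}.
\]
Give Order, each Next$_k$ and each Risky$_k$ the weights $2$, $2\alpha$ and $1$. The total response is
\[
\sum_k\Big\{\big[\mathsf y_k-\mathsf y_l-\tfrac12(\mathsf t_k-\mathsf t_l)+\tfrac12(\mathsf y_k+\mathsf n_k)-\mathsf o\big]\ell_k+\alpha(\mathsf t_k-\mathsf n_l)\ell_k'\Big\}.
\]
The first sum minus the second is
\[
\sum_k(\mathsf t_k-\mathsf n_l-\mathsf y_k+\mathsf o)(\ell_k-\alpha\ell_k').
\]
In case (i), $z=0$ and this vanishes for $\alpha=1/2$. In case (ii), $p=0$ and it vanishes for $\alpha=1$. In case (iv), give the Sure and Next families $\lambda_\theta=2$ and all others $\lambda_\theta=1$. Then $\ell_k'$ becomes $p_k+2z_k=2\ell_k$, and the difference vanishes for $\alpha=1/2$.

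In case (iii), use only Swap with weight $1$ and Order with weight $2$. When purchases are unobserved, $\mathsf y_k$ is merged with $\mathsf n_k$, and the three outcomes $\mathsf t_0,\mathsf t_1,\mathsf t_2$ are merged. Both responses then equal $(\ell_1-\ell_2)(\mathsf y_1-\mathsf y_2)$.

\subsection*{Matching the levels}

Take any outcome, with searched set $A$, and define a type as follows. Both baseline costs are $5$, and products outside $A$ have value $-10$. Each $k\in A$ has value $kN$ with probability $\pi\in(0,1)$. Otherwise its value is $10$ if it is the product bought in the chosen outcome, and $-10$ if not.

For fixed $\pi$ and large $N$, a simultaneous consumer of this type searches $A$. A sequential one searches $A$ in a fixed order, and stops early only if she finds a value $kN$. Under either method the outcome distribution is constant on the box, and it gives probability at least $(1-\pi)^2$ to the chosen outcome. As $\pi\to0$, the matrix of these eight distributions tends to the identity. So for small $\pi$, every distribution near the uniform one is generated by a mixture of these types, under either method.

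Multiply all family weights by the same small constant. Complete each population with a mixture of the constant types, chosen so that the overall outcome distribution at $p=z=0$ is uniform. The two populations then have equal levels and equal responses. Ties have probability zero. Finally, Swap contributes a positive multiple of $1-\ell_1+\ell_2$ to $D$, which is strictly decreasing in $z_1$. The other contributions are nonincreasing by Lemma \ref{lem:disp}(c). \qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

Let $\mathcal C\subset\mathcal X$ be a compact rectangle containing the support of $w$, and write $K_h(x)=h^{-2}K(x/h)$. For $Y\in\{1,B,S,B^*,S^*\}$ with regression function $y$, put $\hat\gamma_Y(x)=n^{-1}\sum_aY_aK_h(x-X_a)$. Then $\hat f=\hat\gamma_1$ and $\hat y=\hat\gamma_Y/\hat f$.

\subsection*{Uniform rates}

Consider a derivative of order $r\in\{0,1\}$ of $\hat\gamma_Y$ on $\mathcal C$. Its summands are $O(h^{-2-r})$, with variance $O(h^{-2-2r})$ and Lipschitz constant $O(h^{-3-r})$. Bernstein's inequality on a grid of polynomial size shows that its deviation from its mean is uniformly $O_p\big(\sqrt{\log n/(nh^{2+2r})}\big)$. By Taylor's theorem its bias is $O(h^{6-r})$. Since $f$ is bounded away from zero on $\mathcal C$, the errors in $\hat f$, in each $\hat y$ and in their first derivatives are uniformly
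\[
O_p\big(n^{-3/10}\sqrt{\log n}\big)=o_p(n^{-1/4}).
\]
Any product of two such errors is $o_p(n^{-1/2})$.

\subsection*{Linearization}

Put
\[
E=\partial_z(\hat b-b)-\varphi'\partial_p(\hat s-s),\qquad E^*=\partial_z(\hat b^*-b^*)-\varphi'\partial_p(\hat s^*-s^*).
\]
Theorem \ref{thm:cost} gives the exact identities
\[
\hat\varphi'-\varphi'=\frac1{\hat m}\int w_1E\,dp,\qquad
\hat\tau-\tau=\iint wE^*-\int w_2\,\hat m^*\,(\hat\varphi'-\varphi')\,dz .
\]
Since $m$ is bounded away from zero on the support of $w_2$,
\[
\hat\mu-\mu=\iint\frac wm\,E+o_p(n^{-1/2}),\qquad
\hat\tau-\tau=\iint wE^*-\iint\frac{wm^*}m\,E+o_p(n^{-1/2}).
\]
For a continuously differentiable $\alpha$ supported in $\mathcal C$, integration by parts gives
\[
\iint\alpha E=\iint\big[-(\hat b-b)\,\partial_z\alpha+(\hat s-s)\,\varphi'\,\partial_p\alpha\big],
\]
and likewise for $E^*$. So every term has the form $\int\chi\,(\hat y-y)$, with $\chi$ continuous and supported in $\mathcal C$.

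Write $\hat y-y=(\hat\gamma_Y-y\hat f)/\hat f$. Replacing the denominator by $f$ gives
\[
\int\chi\,(\hat y-y)=\frac1n\sum_a\int\frac{\chi(x)}{f(x)}\,K_h(x-X_a)\,\big(Y_a-y(x)\big)\,dx+o_p(n^{-1/2}).
\]
Each summand has mean $O(h^6)=o(n^{-1/2})$. The functions $\chi/f$ and $\chi y/f$ are uniformly continuous, so the summand converges uniformly to $(\chi/f)(X_a)\,(Y_a-y(X_a))$, which has mean zero. By Chebyshev's inequality, the average of the differences is $o_p(n^{-1/2})$. Collecting terms,
\[
(\hat\mu-\mu,\ \hat\tau-\tau)=\frac1n\sum_a(\psi_{\mu,a},\ \psi_{\tau,a})+o_p(n^{-1/2}).
\]
The summands are iid, bounded and centered, so the central limit theorem applies.

\subsection*{The test}

We have $\hat m'=-\int w_1'\,\partial_z\hat s\,dp$, and similarly for $\hat m^*$. So $\hat\psi_\tau$ involves only the estimated functions and their first derivatives. It therefore converges uniformly to $\psi_\tau$ in probability, and $\hat\sigma^2\to\E\psi_\tau^2$ in probability.

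Under sequential search $\tau=0$ by Theorem \ref{thm:method}, which gives the limit $\alpha_0$. Under the alternative, $w$ is bounded away from zero on some rectangle, so $\tau>0$ by the same theorem. Then $\sqrt n\,\hat\tau\to\infty$ in probability while $\hat\sigma=O_p(1)$. \qed

\section{Proofs of Proposition \ref{prop:disc} and Theorem \ref{thm:het}}\label{app:het}

Lemmas \ref{lem:disp}--\ref{lem:swap} and equation \eqref{eq:decomp} do not require a common $\varphi$. Suppose that moving from $z_0$ to $z_1$ raises a consumer's cost by $d_\theta>0$, with $\E d_\theta<\infty$. Letting $p_0\to-\infty$ and $p_1\to\infty$ in \eqref{eq:env} gives
\begin{equation}\label{eq:area}
\int_{\mathbb R}\big[B_\omega(p,c)-B_\omega(p,c+d_\theta)\big]dp=d_\theta .
\end{equation}
The integrand is nonnegative. Tonelli's theorem and \eqref{eq:decomp} therefore give
\begin{equation}\label{eq:area2}
\int_{\mathbb R}\big[b^*(p,z_0)-b^*(p,z_1)\big]dp=\E[d_\theta(1-R^0)]-\Gamma,
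\end{equation}
where $\Gamma=\int_{\mathbb R}[D(p,z_0)-D(p,z_1)]\,dp\in[0,\infty]$.

\begin{proof}[Proof of Proposition \ref{prop:disc}]
Here $d_\theta=d$, and the expectation of \eqref{eq:area} is the first claim. By \eqref{eq:decomp} and Lemma \ref{lem:env}, $s^*(p,z_0)\to\E R^0$ as $p\to\infty$. So \eqref{eq:disc} equals $\Gamma$. This is zero under sequential search. Under the alternative, its integrand is positive at every $p$, as in the proof of Theorem \ref{thm:method}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:het}]
Take $z_1=z_0+t$ and $d_\theta=\varphi_\theta(z_0+t)-\varphi_\theta(z_0)$. Apply \eqref{eq:env} to product $i$ in the market without $j$, with $p_1=\bar p_i$ and $p_0\to-\infty$. The first integral in $T(t)$ then equals
\[
\E\int_0^{d_\theta}\big[1-S_i^0(y)\big]dy,
\]
where $S_i^0(y)$ indicates that $i$ is searched in that market at price $\bar p_i$ when its cost is raised by $y$. There are almost surely no ties at $y=0$, so $S_i^0(y)\to R^0$ as $y\downarrow0$.

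By dominated convergence, this expectation divided by $t$ tends to $\E[\varphi_\theta'(z_0)(1-R^0)]$. So does $\E[d_\theta(1-R^0)]/t$. Hence \eqref{eq:area2} gives
\[
T(t)/t=\Gamma/t+o(1).
\]
Under sequential search $\Gamma=0$, which proves the first claim.

For the second, take $e$ and $\pi$ from Lemma \ref{lem:swap} with costs evaluated at $z_0$. Let $\mathcal E$ be the set of simultaneous types with $0<g_i<e$ and $g_k<0$ for $k\neq i,j$. It does not depend on $p$ or $t$, and it has positive probability by Assumption \ref{as:rich}. The gain $g_j$ is monotone and 1-Lipschitz in $p$, and it takes every positive value. So for a type in $\mathcal E$, the prices that satisfy \eqref{eq:region} with $d=d_\theta$ form an interval of length at least $\min(e,d_\theta)$. Lemmas \ref{lem:swap} and \ref{lem:disp}(c) give
\[
\Gamma\geq\E\big[\ind_{\mathcal E}\,\pi\min(e,d_\theta)\big].
\]
By Fatou's lemma, $\liminf_{t\downarrow0}\Gamma/t\geq\E[\ind_{\mathcal E}\,\pi\,\varphi_\theta'(z_0)]>0$.
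\end{proof}

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

\subsection*{The actual payoff}

The payoff of a fixed policy with finite penalty is affine in prices and costs. Its slopes are minus the purchase probabilities and minus the search probabilities. So $V_\theta$ is convex, and the slopes of an optimal policy form a subgradient. This gives \eqref{eq:env} with $\omega=\theta$, and hence Theorem \ref{thm:cost}, for every method.

It also shows that $y\mapsto V_\theta(p^0+y\ind_{\mathcal J})$ is convex, with subgradient equal to minus the probability of a purchase. This function lies between $0$ and $\sum_k\E[(v_k-p_k^0-y)^+\mid\theta]$, so it tends to zero as $y\to\infty$. Integrating over $y$ and then over types,
\begin{equation}\label{eq:V}
\E V_\theta=\int_0^\infty\big[1-Q(p^0+y\ind_{\mathcal J})\big]dy .
\end{equation}

\subsection*{The decision to search}

Let $g_k$ be the gain at price $p_k$ and baseline cost. Given $\theta$, the event that a policy searches $k$ is independent of $v_k$. So with cost increments $t$, the payoff of any policy is at most
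\[
\sum_k\E\big[\ind\{k\text{ searched}\}\,(u_k^+-c_k-t_k)\mid\theta\big]=\sum_k\Pr(k\text{ searched}\mid\theta)\,(g_k-t_k).
\]
If $g_k<t_k$ for all $k$, every policy that searches has a negative payoff, and the consumer searches nothing. If $g_k>t_k$ for some $k$, searching only $k$ has no penalty and a positive payoff, so she searches something. Thus
\[
\Pr(g_k<t_k\text{ for all }k)\leq Z(p,t)\leq\Pr(g_k\leq t_k\text{ for all }k).
\]
Taking limits from the right in $t$ shows that $\nu_p$ is the law of $(g_k^+)_k$.

\subsection*{The payoff of Weitzman's rule}

Put $\tilde\kappa_k=\kappa_k+p_k=\min(v_k,\delta_k+G_k^{-1}(c_k))$, which does not depend on prices. If $r_k>0$, then $\kappa_k^+=u_k^+-(u_k-r_k)^+$, whose conditional mean is $g_k$. If $r_k\leq0$, then $\kappa_k^+=0$ and $g_k\leq0$. Hence
\[
p_k+g_k^+=\E[\max(\tilde\kappa_k,p_k)\mid\theta].
\]
The $\tilde\kappa_k$ are independent given $\theta$, so
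\[
H(p)=\E\prod_k\max(\tilde\kappa_k,p_k).
\]
The product is integrable by H\"older's inequality, because $|\max(\tilde\kappa_k,p_k)|\leq|p_k|+v_k^+$.

Next,
\[
\max(\tilde\kappa_k,p_k+h)-\max(\tilde\kappa_k,p_k)=\int_{p_k}^{p_k+h}\ind\{\tilde\kappa_k\leq y\}\,dy .
\]
So the difference quotient that defines $\Phi(p)$ is the average of the joint distribution function of $\tilde\kappa$ over the cube $\prod_k[p_k,p_k+h]$. By right continuity, $\Phi(p)=\Pr(\tilde\kappa_k\leq p_k\text{ for all }k)$. The payoff formula quoted in Appendix \ref{app:disp} now gives
\[
\E V_\theta^W=\E\max\big(0,\max_k(\tilde\kappa_k-p_k^0)\big)=\int_0^\infty\big[1-\Phi(p^0+y\ind_{\mathcal J})\big]dy<\infty .
\]
Subtracting \eqref{eq:V} completes the proof. \qed

\end{document}
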